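# A Closed Form for the Oracle Recovery Error Under Bernoulli Random Projection with Logarithmically Many Spare Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article determines the mean square error of the oracle receiver when a $K$-sparse signal is observed through $M$ Bernoulli measurements, with measurement noise and a perturbed sensing matrix. If $M-K\ge(1+\delta)\log_2K$, the average noise gain is $K(M-2)/(M(M-K-1))$, up to a relative error $O(M^{-2}\log M)$. The average is over all sensing matrices, with no exceptional event removed. The proof rests on a tail bound for the smallest nonzero singular value of a random sign matrix that holds at every scale. We also show that the $q$-th moment of the gain has its Gaussian value with $(q+\delta)\log_2K$ spare measurements, but is superexponentially large with $(q-1-\delta)\log_2K$ or fewer.**

***Index Terms*—Sparse signal reconstruction, oracle receiver, Bernoulli random matrices, smallest singular value, inverse moments**

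## I. Introduction

The oracle receiver knows the support of a sparse signal and solves a least squares problem on it. Its error is a standard benchmark in compressed sensing. For Gaussian sensing matrices, Coluccia et al. [3] computed this error exactly from the Wishart distribution.

Song, Chen, and Gu [18] studied Bernoulli matrices under measurement noise and matrix perturbation. For large $M/K$, they gave different lower and upper bounds, each holding with high probability, and proposed finding a closed form as future work.

The obstacle to a closed form is a rare event. A full-rank sign matrix can have a singular value as small as $K^{-(1/2-o(1))K}$ [1], while the usual tail bounds stop at probability $e^{-cM}$ [15]. Even for $M=10K$, those bounds do not show that the average error stays bounded. In this article we control this event and obtain an asymptotic closed form that remains valid for nearly square systems.

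### A. Notations

For a matrix $B$, let $B^\dagger$ be its pseudoinverse, $s_{\min}(B)$ its smallest singular value, and $s_+(B)$ its smallest nonzero singular value. We write $|\cdot|$ for the Euclidean norm, $\log$ for the natural logarithm, and $\mathbb E[X;\mathcal E]=\mathbb E[X1_{\mathcal E}]$. Random sign vectors and matrices have independent uniform $\pm1$ entries. The letters $C,c$ denote positive absolute constants that may change from line to line.

### B. Problem setup

As in the main result of [18], the signal $\mathbf x\in\mathbb R^N$ is sparse in the standard basis, with support $\Omega$ of size $K$, and
$$\mathbf y=(\mathbf A+\mathbf E)\mathbf x+\mathbf n .$$
Here $\mathbf A/\sigma_A$ is an $M\times N$ random sign matrix. The entries of $\mathbf E$ are independent and centered, with variance $\sigma_E^2$. The noise $\mathbf n$ is centered, with any covariance $\Sigma_n$. Neither disturbance needs to be Gaussian. The objects $\mathbf A,\mathbf E,\mathbf x,\mathbf n$ are independent, and $0<p_x=\mathbb E|\mathbf x|^2<\infty$.

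The receiver returns $\widehat{\mathbf x}_\Omega=\mathbf A_\Omega^\dagger\mathbf y$ and zero off $\Omega$. Its normalized error is
$$\mathrm{mse}_0=\mathbb E|\widehat{\mathbf x}-\mathbf x|^2/p_x .$$

## II. Main Result

Following [18], put
$$\gamma=\frac MK,\qquad \eta=\frac{\sigma_A^2}{\sigma_E^2},\qquad \mathrm{MSNR}=\frac{M\sigma_A^2p_x}{\operatorname{tr}\Sigma_n}.$$
We also use
$$m=M-K,\qquad d=\sqrt M-\sqrt{K-1},\qquad H=\mathbf A_\Omega/\sigma_A,\qquad R=\|H^\dagger\|_F^2,$$
and abbreviate $s_+=s_+(H)$. We call $R$ the noise gain. For white noise and full-rank $H$, the normalized error given $\mathbf A$ is $R\,(1/\eta+1/\mathrm{MSNR})$.

**Proposition 1** (Closed form of $\mathrm{mse}_0$). *Let $\delta>0$, $m\ge(1+\delta)\log_2K$, and $M\ge M_0(\delta)$. Then*
$$\mathrm{mse}_0=(1+\Delta)\,\frac{K(M-2)}{M(M-K-1)}\Big(\frac1\eta+\frac1{\mathrm{MSNR}}\Big)+\beta, \tag{1}$$
*where $\Delta$ and $\beta$ depend only on $M,K$, and*
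$$|\Delta|\le \frac{C\log(eM/m)}{M^2},\qquad 0\le\beta\le e^{-cM}.$$

**Remark 1.** For fixed $\gamma>1$, the coefficient in (1) tends to $1/(\gamma-1)$ and $\Delta=O_\gamma(M^{-2})$. The lower bound $1/\gamma$ of [18] is therefore not attained. The upper coefficient $(\gamma+1)/\gamma^2$ in [18, Corollary 1] lies slightly below the true limit, so it should be read as an approximation for large $\gamma$.

For Gaussian sensing matrices, the error $\mathrm{mse}_{0,G}$ has coefficient $K/(M-K-1)$ [3], [18]. This gives the following comparison.

**Corollary 1.** *Under the assumptions of Proposition 1,*
$$\mathrm{mse}_0=\Big(1-\frac2M+O\Big(\frac{\log M}{M^2}\Big)\Big)\mathrm{mse}_{0,G}+\beta .$$
*Thus, at any fixed positive noise level, Bernoulli sensing is strictly better than Gaussian sensing for large $M$.*

The next proposition describes the rare event discussed in the Introduction.

**Proposition 2** (Tail at all scales).

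*(i) For all $M>K\ge1$ and $\varepsilon>0$,*
$$\mathbb P(s_+\le\varepsilon d)\le 2(C\varepsilon)^{cm/\log M}.$$

*(ii) As $K\to\infty$, uniformly in $M\ge K$,*
$$\mathbb P\big(0<s_{\min}(H)\le K^{-(1/2-o(1))K}\big)\ge 2^{-Km}K^{-(1+o(1))K}.$$

**Remark 2.** By (ii), the exponent in (i) has the optimal order whenever $\log K\le m\le K^{O(1)}$. The Gaussian exponent is $m+1$, so the loss of a logarithm is a true feature of sign matrices.

**Proposition 3** (Moments of the gain). *Fix a real $q\ge1$ and $\delta>0$.*

*(i) If $m\ge(q+\delta)\log_2K$ and $M\to\infty$, then $\mathbb ER^q=(1+o(1))(K/m)^q$.*

*(ii) If $0\le m\le(q-1-\delta)\log_2K$ and $K$ is large, then $\mathbb E[R^q;\operatorname{rank}H=K]\ge K^{\delta K/2}$.*

**Remark 3.** A logarithmic number of spare measurements is thus necessary and sufficient for every moment of order $q>1$. For Gaussian matrices, $m>2q-1$ already makes this moment finite. Also, taking $q$ slightly above $1$ in (i) and using strict convexity shows that $mR/K\to1$ in probability under the assumptions of Proposition 1. This gives matching lower and upper bounds with high probability.

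## III. Theoretical Analysis

### A. Preparation

For $m+1\le\nu\le M$, let $P^{(\nu)}$ be the projection onto the orthogonal complement of the first $M-\nu$ columns of $H$. Let $\mathcal I_\nu$ be the event that these columns are linearly independent, so that $P^{(\nu)}$ has rank $\nu$. Let $Q_\nu$ be the squared distance from the next column to their span.

We use three known results.

**Lemma 1** (Singular values and distances [15, Theorems 1.1 and 4.1]). *There are absolute constants $C_0\ge1$ and $c_0,c_1\in(0,1)$ such that, for all $\varepsilon>0$,*
$$\mathbb P(s_{\min}(H)\le\varepsilon d)\le(C_0\varepsilon)^{m+1}+e^{-c_0M}, \tag{2}$$
$$\mathbb P(Q_\nu<\varepsilon^2\nu)\le(C_0\varepsilon)^{\nu}+e^{-c_0M}\qquad(\nu<c_1M). \tag{3}$$

In particular, $\mathbb P(\operatorname{rank}H<K)\le e^{-c_0M}$. Since $s_+\ge s_{\min}(H)$, (2) also holds for $s_+$.

**Lemma 2** (Hanson–Wright inequality [16]). *If $P$ is an orthogonal projection of rank $\nu$ and $a$ is a random sign vector, then $\mathbb P\big(\big||Pa|^2-\nu\big|\ge t\nu\big)\le2e^{-ct^2\nu}$ for $0<t\le1$.*

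**Lemma 3** (Integer matrices [12, Theorem 1.1], [19]). *As $n\to\infty$, a uniform $(n-1)\times n$ matrix with entries in $\{0,1\}$ maps $\mathbb Z^n$ onto $\mathbb Z^{n-1}$ with probability tending to $\prod_{j\ge2}\zeta(j)^{-1}>0.43$. An $n\times n$ random sign matrix has $|\det|\ge n^{(1/2-o(1))n}$ with probability $1-o(1)$.*

Changing the signs of rows and columns brings an $n\times n$ random sign matrix to the form
$$\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2Z\end{pmatrix}, \tag{4}$$
where $Z$ is a uniform $0/1$ matrix. The absolute determinant of (4) is $2^{n-1}|\det Z|$. Hence the determinant bound in Lemma 3 also holds for $Z$.

Both parts of Proposition 2 use randomized rounding [14]. Put $T_n=1+\sqrt{n\log(2n)}$.

**Lemma 4** (Rounding). *Let $B$ be a $k\times n$ matrix with entries in $[-1,1]$, where $k\le n$. For every $\xi\in\mathbb R^k$ there is $\omega\in[-1,1]^k$ with $\xi+\omega\in\mathbb Z^k$ and $\|B^T\omega\|_\infty\le T_n-1$.*

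*Proof.* Round the coordinates of $\xi$ independently to neighboring integers, with $\mathbb E\omega=0$. By Hoeffding's inequality, each coordinate of $B^T\omega$ exceeds $T_n-1$ in absolute value with probability at most $2/(2n)^2$. These $n$ probabilities sum to less than one. ∎

### B. Lower Bound

We prove Proposition 2(ii) by completing a typical matrix to an ill-conditioned one, using few extra rows and columns. The following system of equations forces binary place values at a cost of about one equation per digit.

**Lemma 5** (Binary weights). *Let $\ell\ge2$, $r=2\ell^2$, and $h=r+4\ell+2$. There is an $h\times(h-1)$ matrix $G$ with entries in $\{0,1\}$ whose left kernel is spanned by one integer vector $\lambda$, and every integer in $[-2^r,2^r]$ is a sum of a subset of the coordinates of $\lambda$.*

*Proof.* Arrange the even elements of $\{0,\dots,r-1\}$ in one $\ell\times\ell$ array and the odd elements in another. Call the $4\ell$ rows and columns of these arrays lines. Take unknowns $a_0,\dots,a_r,a'$, and one unknown $b_S$ for each line $S$. Impose
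$$a'+a_r=0,\qquad b_S+\sum_{j\in S}a_j=0\quad\text{for every line }S.$$
For each $0\le p<r$, with $S,S'$ the two lines through $p$, also impose
$$b_S+b_{S'}+\sum_{j\in S\triangle S'}a_j+a_{p+1}=0 .$$
These are $h-1$ equations in $h$ unknowns. Their coefficients lie in $\{0,1\}$, because $p+1\notin S\cup S'$ by parity. Take the coefficient vectors as the columns of $G$.

Eliminating $b_S$ and $b_{S'}$ turns the last equation into $a_{p+1}=2a_p$. The solutions are therefore the multiples of the one with $a_j=2^j$ and $a'=-2^r$. Binary expansion gives the required subset sums. ∎

*Proof of Proposition 2(ii).* Choose the smallest $\ell\ge2$ with $2^{2\ell^2}\ge T_K$. Then $h=(1/2+o(1))\log_2K$. Put $n=K-h$.

Let $B$ be a uniform $(n-1)\times n$ matrix with entries in $\{0,1\}$. Let $w$ be its vector of signed maximal minors, so that $Bw=0$. If $B$ is onto over the integers, these minors have greatest common divisor one. By Lemma 3, for large $K$, at least $40\%$ of all $B$ satisfy
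$$\gcd(w_1,\dots,w_n)=1,\qquad |w|\ge K^{(1/2-o(1))K}.$$

Fix such a $B$, and choose $z_0\in\mathbb Z^n$ with $\langle z_0,w\rangle=1$. The rows of $B$ span $w^\perp$, so $z_0=B^T\xi+w/|w|^2$ for some $\xi$. With $\omega$ from Lemma 4, the integer vector
$$z=z_0-B^T(\xi+\omega)=w/|w|^2-B^T\omega$$
satisfies $\langle z,w\rangle=1$ and $\|z\|_\infty\le T_K\le2^r$. By Lemma 5, there is an $h\times n$ matrix $X$ with entries in $\{0,1\}$ and $\lambda^TX=z^T$. Form the $(K-1)\times(K-1)$ matrix
$$Z=\begin{pmatrix}B&0\\X&G\end{pmatrix}.$$

This matrix is invertible. Indeed, a left null vector must have the form $(\alpha,t\lambda)$, with $B^T\alpha+tz=0$. Pairing with $w$ gives $t=0$, and then $\alpha=0$. On the other hand,
$$(\omega^T,\lambda^T)Z=(w^T/|w|^2,\,0).$$
Since $|\lambda|\ge1$, we get $0<s_{\min}(Z)\le1/|w|$. At most $2hK$ entries of $Z$ lie outside $B$. Hence these matrices form a fraction at least $0.4\cdot2^{-2hK}=K^{-(1+o(1))K}$ of all $0/1$ matrices of this size.

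Suppose that the first $K$ rows of $H$ have the normal form (4) with such a $Z$. Suppose also that the other $m$ rows repeat the first row, which has conditional probability $2^{-Km}$. Then $H$ has full rank. The matrix (4) maps $(-\sum_ju_j,u)$ to $(0,-2Zu)$, and the repeated rows contribute zero. Taking $u$ to be a least singular vector of $Z$ gives $s_{\min}(H)\le2/|w|$. ∎

### C. Upper Bound

The next lemma is the key step. It shows that a thin slab containing a basis of sign vectors contains only a small fraction of all sign vectors.

**Lemma 6** (Thin slabs). *Let $B$ be an invertible $k\times k$ sign matrix with $k\le M$. Let $v$ be a unit vector with $\|Bv\|_1\le t$, and let $a$ be a random sign vector. For every integer $r\ge1$,*
$$\mathbb P(|\langle a,v\rangle|\le t)^r\le2^{r+1}\,t\,\exp(2MT_M/2^r).$$

*Proof.* Call the probability $\rho$. For independent copies $a^{(j)}$ of $a$, the sum $\sum_{j=0}^{r-1}2^ja^{(j)}$ is uniform on the $2^{rk}$ vectors with odd coordinates in $(-2^r,2^r)$. Let $\mathcal Z$ be the set of such vectors with $|\langle z,v\rangle|\le(2^r-1)t$. Then $|\mathcal Z|\ge\rho^r2^{rk}$.

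We now construct many disjoint translates of $\mathcal Z$. Since $B$ is invertible, for every $u\in[0,1]$ we can write $uv=B^T\xi$. Lemma 4 gives an integer vector $y_u=B^T(\xi+\omega)=uv+B^T\omega$ with
$$\|y_u\|_\infty\le T_M,\qquad |\langle y_u,v\rangle-u|=|\langle\omega,Bv\rangle|\le t .$$
On $\mathcal Z+2y_u$, the functional $\langle\cdot,v\rangle$ is within $(2^r+1)t$ of $2u$. These translates are therefore disjoint as $u$ runs through the multiples of $2^{r+1}t$ in $[0,1]$. There are at least $(2^{r+1}t)^{-1}$ such multiples.

All the translates consist of vectors with odd coordinates of absolute value at most $2^r-1+2\lfloor T_M\rfloor$. Counting these vectors gives
$$\frac{\rho^r2^{rk}}{2^{r+1}t}\le(2^r+2T_M)^k\le 2^{rk}\exp(2MT_M/2^r).\qquad∎$$

**Lemma 7** (Far tail). *For $m\ge1$, $s>0$, and every integer $r\ge1$,*
$$\mathbb P(s_+\le s)\le\Big(\frac{4M}m\Big)^{2m}\Big(2^{r+1}\sqrt M\,s\,e^{2MT_M/2^r}\Big)^{m/r}. \tag{5}$$

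*Proof.* Suppose that $H$ has rank $k$ and $s_+\le s$. Let $B=H_{I,J}$ be a $k\times k$ submatrix of largest absolute determinant. Deleting rows or columns cannot increase the $k$-th singular value, so $0<s_{\min}(B)\le s$. Let $v=v(B)$ be a least right singular vector of $B$, chosen by a fixed rule. Then $\|Bv\|_1\le t:=\sqrt M s$.

By Cramer's rule and maximality, each row of $H$, restricted to $J$, is a combination of the rows of $B$ with coefficients in $[-1,1]$. Each such row $a$ therefore satisfies $|\langle a,v\rangle|\le t$.

Now fix $k,I,J$, drop the rank and maximality requirements, and condition on $H_{I,J}=B$. The other $M-k$ rows are independent. If $B$ is invertible and $\|Bv\|_1\le t$, Lemma 6 shows that they all lie in the slab with probability at most $\rho^{M-k}$, where $\rho=(2^{r+1}te^{2MT_M/2^r})^{1/r}$.

There are at most $\binom M{M-k}^2\le(eM/m)^{2(M-k)}$ pairs $(I,J)$. With $\kappa=(eM/m)^2\rho$, summing over $k\le K$ gives
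$$\mathbb P(s_+\le s)\le\min\Big(1,\sum_{j\ge m}\kappa^j\Big)\le(2\kappa)^m .$$
Since $2e^2<16$, this proves (5). ∎

*Proof of Proposition 2(i).* Take $r=\lceil\log_2(MT_M)\rceil$. Since $T_M\le2M$, we have $\log_2M\le r\le4\log_2M$. For $s=\varepsilon d$, the second bracket in (5) is at most $8e^2M^3\varepsilon$. Thus, for an absolute constant $C_1$,
$$\mathbb P(s_+\le\varepsilon d)\le(CM/m)^{2m}\varepsilon^{m/r}\le e^{C_1M}\varepsilon^{m/r}.$$
Combine this with (2), and bound a minimum by a weighted geometric mean. With $\alpha=c_0/(c_0+C_1)$,
$$\mathbb P(s_+\le\varepsilon d)\le(C_0\varepsilon)^{m+1}+\min\big(e^{-c_0M},e^{C_1M}\varepsilon^{m/r}\big)\le(C_0\varepsilon)^{m+1}+\varepsilon^{\alpha m/r}.$$
This proves the claim when $C_0\varepsilon\le1$. Otherwise the claim is trivial. ∎

A smaller choice of $r$ gives the explicit constant in front of $\log_2K$.

**Lemma 8** (Rare events are negligible). *Fix $q\ge1$ and $\delta,L>0$, and let $m\ge(q+\delta)\log_2K$. For large $M$, every event $\mathcal E$ satisfies*
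$$\mathbb E[s_+^{-2q};\mathcal E]\le M^{2q}\,\mathbb P(\mathcal E)+M^{-L}.$$

*Proof.* It suffices to show that $\mathbb E[s_+^{-2q};s_+\le1/M]\le M^{-L}$. Considering $K\ge M/2$ and $K<M/2$ separately gives, for large $M$,
$$m\ge(q+\delta/2)\log_2M. \tag{6}$$

Take $r=\lceil\log_2(T_M\log M)\rceil=(1/2+o(1))\log_2M$. Then $m/r\ge p:=2q+\delta/2$ for large $M$. By (5),
$$\mathbb P(s_+\le s)\le\min\{1,(Ds)^{m/r}\}\le(Ds)^p,$$
where $D=(4M)^{2r}2^{r+1}\sqrt M\,e^{2M/\log M}=e^{o(M)}$. Put $s_0=e^{-c_0M/(4q)}$. Integration by parts gives
$$\mathbb E[s_+^{-2q};s_+\le s_0]\le\frac p{p-2q}\,D^ps_0^{\delta/2},$$
which is exponentially small in $M$.

For the remaining range, use (2), $d\ge M^{-1/2}$, and $m+1\ge4q$. Integration by parts now gives
$$\mathbb E[s_+^{-2q};s_0<s_+\le1/M]\le2M^{2q}(C_0/\sqrt M)^{m+1}+s_0^{-2q}e^{-c_0M}.$$
By (6) and the choice of $s_0$, both terms decay faster than any power of $M$. ∎

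### D. Comparison with Gaussian columns

In this subsection, $m\ge\log_2M$ and $M$ is large. For every fixed $L$ there is $\theta=\theta(L)\in(0,1/2)$ such that
$$\mathbb P(Q_\nu<\theta\nu)+\mathbb P(\chi^2_\nu<\theta\nu)\le M^{-L}\qquad(m+1\le\nu\le M). \tag{7}$$
For the first term, use (3) if $\nu<c_1M$, and otherwise use Lemma 2 and $\operatorname{rank}P^{(\nu)}\ge\nu$. The second term is at most $(e\theta)^{\nu/2}$ by Chernoff's bound.

Take $\theta=\theta(20)$. Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,\theta/2]$ and equals one on $[\theta,\infty)$.

The next lemma is Lindeberg's replacement argument with one correction term.

**Lemma 9** (Replacement). *Let $P$ be an orthogonal projection of rank $\nu$ in $\mathbb R^M$. Put $\mu=\max_iP_{ii}/\nu$, and let $\partial_i$ be the derivative along $Pe_i$. Let $f$ be smooth on the range of $P$, with multilinear operator norms $\|D^kf\|\le b\nu^{-k/2}$ for $k\le8$. For a random sign vector $a$ and a standard Gaussian vector $g$,*
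$$\mathbb Ef(Pa)=\mathbb Ef(Pg)+O(b\mu), \tag{8}$$
$$\mathbb Ef(Pa)=\mathbb Ef(Pg)-\frac1{12}\sum_i\mathbb E\,\partial_i^4f(Pg)+O(b\mu^2). \tag{9}$$

*Proof.* Put $\pi_i=P_{ii}/\nu=|Pe_i|^2/\nu$, so that $\sum_i\pi_i=1$. Define
$$W_i=P(a_1,\dots,a_{i-1},0,g_{i+1},\dots,g_M)^T,$$
$$\Delta_i(f)=\mathbb Ef(W_i+a_iPe_i)-\mathbb Ef(W_i+g_iPe_i).$$
The $\Delta_i(f)$ sum to $\mathbb Ef(Pa)-\mathbb Ef(Pg)$. The variables $a_i,g_i$ have equal moments of orders $1,2,3,5$, and fourth moments $1$ and $3$. Taylor's formula gives
$$\Delta_i(f)=O(b\pi_i^2),\qquad \Delta_i(f)=-\tfrac1{12}\mathbb E\,\partial_i^4f(W_i)+O(b\pi_i^3).$$

The first estimate proves (8). It uses only four derivatives, so it also applies to $\partial_i^4f$, with $b\pi_i^2$ in place of $b$. Summing $\Delta_j(\partial_i^4f)$ over $j<i$ gives
$$\mathbb E\,\partial_i^4f(W_i+g_iPe_i)=\mathbb E\,\partial_i^4f(Pg)+O(b\pi_i^2\mu).$$
Deleting the centered term $g_iPe_i$ changes the left side by $O(b\pi_i^3)$. Summing the second estimate now proves (9). ∎

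We apply this lemma to functions of the form $\psi(|y|^2/\nu)\,F(y,\dots,y)/|y|^{2j}$, where $j\le2$ and $F$ is a $2j$-linear form of norm at most $b_0$. They satisfy the hypothesis with $b=Cb_0$. To see this, substitute $y=\sqrt\nu\,x$ and use the product and chain rules on $|x|^2\ge\theta/2$; the resulting bounds do not depend on the dimension. In the same way, $\psi(|y|^2/\nu)/|y|^2$ satisfies the hypothesis with $b=C/\nu$.

To evaluate the correction in (9), we need the diagonal of $P^{(\nu)}$. Put
$$\mu_\nu=\max_iP^{(\nu)}_{ii}/\nu,\qquad S_\nu=\mathbb E\Big[\sum_i(P^{(\nu)}_{ii})^2;\mathcal I_\nu\Big].$$

**Lemma 10** (Diagonal of the projection). *For $m+1\le\nu\le M$,*
$$\mathbb E[\mu_\nu^2;\mathcal I_\nu]\le\frac C{M^2}, \tag{10}$$
$$\frac{S_\nu}{\nu(\nu+2)}=\frac1{M+2}+O\Big(\frac{\log(eM/\nu)}{M^2}\Big). \tag{11}$$

*Proof.* We add one column at a time. For $\nu\ge m+2$, condition on the first $M-\nu$ columns, and assume $\mathcal I_\nu$. Write $P=P^{(\nu)}$, let $a$ be the next column, and put $y=Pa$ and $Q=|y|^2$. The event $\mathcal I_{\nu-1}$ is then $\{Q>0\}$, and on it
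$$P^{(\nu-1)}_{ii}=P_{ii}-y_i^2/Q. \tag{12}$$

*Proof of (10).* A zero diagonal entry stays zero. If $P_{ii}>0$, let $u=Pe_i/|Pe_i|$ and $U=\langle a,u\rangle^2/Q\in[0,1]$, with $U=0$ when $Q=0$. The right side of (12) equals $P_{ii}(1-U)$. Direct expansion gives
$$\mathbb E\big[\langle a,u\rangle^2Q\big]=\nu+2-2\sum_ju_j^2P_{jj}\le\nu+2 .$$
Since $\mathbb E\langle a,u\rangle^2=1$, the Cauchy–Schwarz inequality yields $\mathbb EU\ge1/(\nu+2)$. Since $\mathbb E\langle a,u\rangle^4\le3$, Lemma 2 yields
$$\mathbb EU^2\le12/\nu^2+\mathbb P(Q<\nu/2)\le C/\nu^2 .$$
For every integer $k\ge1$, it follows that
$$\mathbb E(1-U)^k\le1-k\,\mathbb EU+\tfrac{k^2}2\,\mathbb EU^2\le\exp(-k/\nu+Ck^2/\nu^2).$$
Iterating from $P^{(M)}=I$ gives
$$\mathbb E[(P_{ii}^{(\nu)})^k;\mathcal I_\nu]\le(2\nu/M)^ke^{Ck^2/\nu}.$$
Take $k=\lceil\log_2M\rceil\le\nu$ and sum over $i$. This gives $\mathbb E[\mu_\nu^k;\mathcal I_\nu]\le M(C/M)^k\le(2C/M)^k$, which implies (10).

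*Proof of (11).* By (12), the sum of the squared diagonal entries changes by
$$\varphi(y)=-2\sum_iP_{ii}\frac{y_i^2}{|y|^2}+\sum_i\frac{y_i^4}{|y|^4}.$$
On the range of $P$ we have $|y_i|\le\sqrt{P_{ii}}\,|y|$. Both numerators therefore come from multilinear forms of norm at most $\max_iP_{ii}=\nu\mu_\nu$. So (8) applies to $\psi(|y|^2/\nu)\varphi(y)$, with error $O(\nu\mu_\nu^2)$.

The second and fourth moments of a uniform unit vector in $\mathbb R^\nu$ give
$$\mathbb E\varphi(Pg)=\Big(-\frac2\nu+\frac3{\nu(\nu+2)}\Big)\sum_iP_{ii}^2 .$$
Now average over the earlier columns. Because $|\varphi|\le3$ and $\sum_iP_{ii}^2\le M$, the cutoff and the event $Q=0$ contribute $O(M^{-19})$ by (7). Using (10), we obtain
$$S_{\nu-1}=\frac{(\nu-1)(\nu+1)}{\nu(\nu+2)}\,S_\nu+O(\nu/M^2).$$
Divide by $(\nu-1)(\nu+1)$ and sum the errors $O(\nu^{-1}M^{-2})$, starting from $S_M=M$. This proves (11). ∎

### E. Proof of Proposition 1

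*1) Reduction to the gain.* Put $\mathbf z=\mathbf E\mathbf x+\mathbf n$. Then
$$\widehat{\mathbf x}_\Omega-\mathbf x_\Omega=-(I-H^\dagger H)\mathbf x_\Omega+\sigma_A^{-1}H^\dagger\mathbf z ,$$
and the two terms are orthogonal. The law of $H$ is invariant under signed permutations of its rows and of its columns. Hence
$$\mathbb E(I-H^\dagger H)=\beta I,\qquad \mathbb E(HH^T)^\dagger=\frac{\mathbb ER}{M}\,I,$$
where $\beta=\mathbb E(K-\operatorname{rank}H)/K\le e^{-c_0M}$. The pair $(\mathbf x,\mathbf z)$ is independent of $H$, and $\mathbb E|\mathbf z|^2=M\sigma_E^2p_x+\operatorname{tr}\Sigma_n$. Therefore
$$\mathrm{mse}_0=\beta+\Big(\frac1\eta+\frac1{\mathrm{MSNR}}\Big)\mathbb ER . \tag{13}$$

*2) Removing the singularity.* By (6), Section III-D applies. Set $\nu=m+1$, $P=P^{(\nu)}$, and $Q=Q_\nu=|Pa|^2$, where $a$ is the last column.

If $H$ has full rank, the $j$-th diagonal entry of $(H^TH)^{-1}$ is the inverse squared distance from column $j$ to the span of the others. Thus $1/Q\le s_+^{-2}$ on this event, and
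$$\mathbb E[R;\operatorname{rank}H=K]=K\,\mathbb E[1/Q;\ \mathcal I_\nu,\ Q>0].$$
In every case, $R\le Ks_+^{-2}$.

Let $f(y)=\psi(|y|^2/\nu)/|y|^2$, with $f(0)=0$. Apply Lemma 8 with $q=1$ to the events $\{\operatorname{rank}H<K\}$ and $\{Q<\theta\nu\}$. By (7),
$$\mathbb ER/K=\mathbb E[f(Pa);\mathcal I_\nu]+O(M^{-10}). \tag{14}$$

*3) Evaluation.* Let $V$ be a standard Gaussian vector in $\mathbb R^\nu$. For fixed $P$ of rank $\nu$, Gaussian integration by parts gives
$$\mathbb E\,\partial_i^4f(Pg)=P_{ii}^2\,\mathbb E\big[(V_1^4-6V_1^2+3)f(V)\big].$$
We have $\mathbb E|V|^{-2}=1/(\nu-2)$. Since $|V|$ and $V/|V|$ are independent,
$$\mathbb E\,\frac{V_1^4-6V_1^2+3}{|V|^2}=\frac3{\nu+2}-\frac6\nu+\frac3{\nu-2}=\frac{24}{\nu(\nu+2)(\nu-2)} .$$
By Hölder's inequality and (7), replacing $|V|^{-2}$ by $f(V)$ changes these two expectations by $O(M^{-10})$.

Insert these values in (9), with $b=C/\nu$, and average over $P$. Using (10), (14), and $\mathbb P(\mathcal I_\nu)\ge1-e^{-c_0M}$, we get
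$$\frac{\mathbb ER}K=\frac1{\nu-2}\Big(1-\frac{2S_\nu}{\nu(\nu+2)}+O(M^{-2})\Big).$$
By (11), this becomes
$$\mathbb ER=\frac K{m-1}\Big(1-\frac2M+O\Big(\frac{\log(eM/m)}{M^2}\Big)\Big). \tag{15}$$
Equations (13) and (15) prove (1). ∎

### F. Proof of Proposition 3

For (i), the lower bound follows from (15) and Jensen's inequality. For the upper bound, keep $\nu=m+1$ and $Q=Q_\nu$. Convexity gives
$$\mathbb E(\nu R/K)^q\le\mathbb E[(\nu/Q)^q;\operatorname{rank}H=K]+M^q\,\mathbb E[s_+^{-2q};\operatorname{rank}H<K].$$
Use (7) and Lemma 8 with $L=3q+1$ and $\theta=\theta(L)$. They show that the last term is $o(1)$, as is the part of the first term where $Q<\theta\nu$. On the remaining part, $(\nu/Q)^q\le\theta^{-q}$, and $Q/\nu\to1$ in probability by Lemma 2. That part therefore tends to one.

For (ii), use $R\ge s_+^{-2}$ on the event in Proposition 2(ii):
$$\mathbb E[R^q;\operatorname{rank}H=K]\ge K^{(q-o(1))K}\,2^{-Km}\,K^{-(1+o(1))K}\ge K^{(\delta-o(1))K}.\qquad∎$$

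## IV. Numerical Results

The formula can be checked without simulation when $K$ is small. For $K=1$ we have $R=1/M$, which is exactly the coefficient in (1). For $K=2$, conditioning on the number $j$ of rows in which the two columns agree gives $\mathbb ER=2^{-M}\sum_{j=1}^M\binom Mj/j$. The table compares this value with the three coefficients discussed above.

| $M$ | Lower bound $1/\gamma$ of [18] | Exact $\mathbb ER$ | Coefficient in (1) | Gaussian |
|---|---|---|---|---|
| 8 | 0.25000 | 0.29415 | 0.30000 | 0.40000 |
| 16 | 0.12500 | 0.13492 | 0.13462 | 0.15385 |
| 32 | 0.06250 | 0.06467 | 0.06466 | 0.06897 |

## V. Related Work

For fixed $\gamma>1$, the almost sure limit $R\to1/(\gamma-1)$ is classical; see Hastie et al. [8]. Central limit theorems for spectral statistics [2], [13] describe corrections of order $1/M$, including the effect of the fourth moment. These results concern typical matrices at a fixed aspect ratio and do not bound $\mathbb ER$.

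The closest results on expectations are the following.

- Mourtada [11] proves the lower bound $K/(M-K+1)$ for nondegenerate isotropic designs. His upper bounds require a small-ball condition at every scale, which sign vectors fail.
- Dereziński et al. [4] bound the bias of the inverse for sub-Gaussian sketches, including sign matrices. They assume $M\ge CK$ and condition on an event of high probability.
- Sarkar et al. [17] bound inverse moments of Gaussian matrices. They identify the additive term in (2) as the obstruction to an extension, and give a sub-Gaussian law with infinite inverse moments.

Propositions 1–3 overcome this obstruction for sign matrices by using the integrality of the entries. Sharp invertibility results for square sign matrices [20], [9], [5] bound events that include singularity. They therefore cannot go below the exponential scale, as Lemma 7 does. Alon and Vu [1] proved that matrices as ill-conditioned as those in Proposition 2(ii) exist. Our construction shows that they form at least a $K^{-(1+o(1))K}$ fraction of all $K\times K$ sign matrices.

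Several tools in the proofs are borrowed. Randomized rounding is due to Raghavan and Thompson [14], and was used for invertibility in [20]. Submatrices of maximal volume are a standard device [6]. The union bound over spanning rows is in the spirit of Kahn, Komlós, and Szemerédi [10]. Adding a set to itself to obtain a small-ball bound is an idea found in Halász [7].

## VI. Conclusion

We obtained an asymptotic closed form for the oracle error under Bernoulli sensing, as asked for in [18]. It has relative error $O(M^{-2}\log M)$ and needs only $(1+\delta)\log_2K$ spare measurements. For the $q$-th moment of the gain, we located the required number of spare measurements between $(q-1)\log_2K$ and $q\log_2K$, up to lower-order terms. The exact threshold within this window remains open. In particular, our results do not decide whether the mean itself needs a logarithmic gap.

## References

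[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79, 1997.

[2] Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. *Ann. Probab.*, 32, 2004.

[3] G. Coluccia, A. Roumy, and E. Magli. Exact performance analysis of the oracle receiver for compressed sensing reconstruction. In *ICASSP*, 2014.

[4] M. Dereziński, Z. Liao, E. Dobriban, and M. W. Mahoney. Sparse sketches with small inversion bias. In *COLT*, 2021.

[5] S. Gong. The Spielman–Teng bound with the optimal exponential rate. arXiv:2612.05941, 2026.

[6] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.*, 280, 2001.

[7] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 1977.

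[8] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 50, 2022.

[9] X. Hu, Z. Song, and X. Wu. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463, 2026.

[10] J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. Amer. Math. Soc.*, 8, 1995.

[11] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50, 2022.

[12] H. H. Nguyen and M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. *Invent. Math.*, 228, 2022.

[13] G. M. Pan and W. Zhou. Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. *Ann. Appl. Probab.*, 18, 2008.

[14] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

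[15] M. Rudelson and R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 62, 2009.

[16] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

[17] P. Sarkar, K. Khare, and S. Srivastava. Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: applications and limitations. arXiv:2602.21487, 2026.

[18] R. Song, L. Chen, and Y. Gu. Performance estimation of sparse signal recovery under Bernoulli random projection with oracle information.

[19] T. Tao and V. Vu. On random ±1 matrices: singularity and determinant. *Random Structures Algorithms*, 28, 2006.

[20] K. Tikhomirov. Singularity of random Bernoulli matrices. *Ann. of Math.*, 191, 2020.
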